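# Learning Output Strictly Local Functions from Noisy Random Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Chandlee, Eyraud and Heinz (2015) proved that the $k$-Output Strictly Local ($k$-OSL) functions are identifiable in polynomial time and data. Their guarantee requires the value of $k$, an error-free sample, and examples that begin with the minimal input leading to each state. This paper presents a learner that keeps their guarantee and also succeeds on random samples which lack the minimal inputs and in which every output symbol is subject to noise. The input distribution must satisfy a branching condition. When the branching probability is constant, the number of examples is optimal up to a logarithmic factor. Under a stronger condition on the inputs, a variant identifies every OSL function without being given $k$. Assuming that RSA is hard to invert, no comparable learner exists for the subsequential functions.

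## 1 Introduction

Iterative phonological processes such as nasal spreading are modeled by Output Strictly Local functions, whose behavior depends on the last $k-1$ symbols written (Chandlee, 2014). The main theorem of Chandlee et al. (2015) is that their algorithm OSLFIA identifies the $k$-OSL functions in polynomial time and data, for fixed $k$ and fixed alphabets.

OSLFIA infers the transitions of a state from the examples that begin with one particular string, the least one leading to that state. A random sample may have to be exponentially large before it contains such examples. Chandlee et al. suggest that this dependence on minimal strings can be relaxed, and leave the question open. OSLFIA also takes longest common prefixes of outputs. One corrupted output can shorten such a prefix, and further correct data cannot restore it.

We strengthen their theorem in two steps.

- **Noisy data without minimal strings (Theorem 2).** A single algorithm meets the original criterion and also learns a target with $t$ transitions from
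$$O\!\left(\frac{t\,\log(n/\beta)}{\varepsilon\,\gamma\,\rho^{2}}\right)$$
random examples. Here $n$ bounds the size of the target, $\varepsilon$ is the error, and $\beta$ is the failure probability. The parameter $\gamma$ measures how often the inputs branch, and $\rho$ is the margin by which each correct output symbol is more likely than any wrong one. Identification is exact if every transition is used with probability at least $\varepsilon$.
- **Unknown $k$ (Theorem 3).** Suppose every permitted continuation of an input has probability at least $\gamma$. Then an algorithm given only the noisy sample identifies every OSL function, total or partial, from polynomially many examples. No algorithm identifies this whole class under the original criterion.

We also show that some condition on the data is needed. In particular, merely replacing minimal strings by arbitrary ones in the seeds of OSLFIA fails for every learner.

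Section 2 reviews earlier work, and sections 3 and 4 recall the definitions. Section 5 isolates the property of OSL transducers on which learning rests. Section 6 gives the learning results and section 7 the lower bounds. Section 8 returns to nasal spreading, and sections 9 and 10 give open questions and conclusions.

## 2 Background and related work

OSTIA identifies the total subsequential functions in cubic time (Oncina et al., 1993). Faster learners exist for the Input Strictly Local functions (Chandlee et al., 2014) and for transducers whose transition graph is known (Jardine et al., 2014). The closest successors of OSLFIA are due to Burness and McMullin (2019; 2021). They extend it to functions that are local on a given output tier, and show how to find the tier when $k=2$. All these guarantees assume an error-free sample containing a prescribed set of examples.

Gildea and Jurafsky (1996) observed that OSTIA generalizes poorly from natural phonological data. Belth (2023) and Ginn et al. (2026) propose learners for realistic data and evaluate them experimentally. Wu and Heinz (2023) use frequencies to obtain provable noise tolerance for classes of stringsets. We know of no earlier guarantee for learning OSL functions from noisy examples.

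Several ingredients below are borrowed. Naming each state by a suffix of the output is the central idea of OSLFIA. Postponing a decision until enough sample strings have reached it is familiar from probabilistic automata (Ron et al., 1998; Clark and Thollard, 2004). Our noise model extends that of Angluin and Laird (1988) to strings, and our smooth sources resemble those of Santha and Vazirani (1986). Hypotheses that may abstain but never err were studied by Rivest and Sloan (1988). That random data can overcome the negative results of Gold (1967) goes back to Horning (1969).

The difficulty particular to our setting is alignment. An example does not show which part of its output belongs to which input symbol. Misplacing one boundary can mislabel a state and misalign everything after it, so the boundaries must be recovered exactly despite the noise.

## 3 Preliminaries

The input and output alphabets are $\Sigma$ and $\Delta$, and $\lambda$ is the empty string. We write $\mathtt{Suff}^j(w)$ for the last $j$ letters of $w$, or all of $w$ if it is shorter, and $\mathtt{lcp}$ for the longest common prefix of a nonempty set. The order $\lhd$ compares strings by length and then alphabetically. For $y\in\Delta^*$ and $j\ge1$, $y[j]$ is the $j$-th letter of $y$ if $j\le|y|$, and a blank $\#\notin\Delta$ otherwise.

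A *delimited subsequential transducer* (DSFST) $\mathcal T=\langle Q,q_0,q_f,\Sigma,\Delta,\delta\rangle$ is a deterministic transducer that processes $x\in\Sigma^*$ by reading $\rtimes x\ltimes$ (Jardine et al., 2014). A transition $(q,\sigma,u,r)$ leads from $q$ to $r$, reads $\sigma$ and writes $u\in\Delta^*$. The only transition leaving $q_0$ reads $\rtimes$, and the transitions entering $q_f$ are those that read $\ltimes$. The size $|\mathcal T|$ is the number of states plus the number of transitions plus the total length of their outputs. A *sub-transducer* is obtained by deleting states and transitions.

We use the standard bounds of Chernoff and of Hoeffding (1963) in the following forms.

**Fact 1.** *If $Z$ is a sum of independent $0/1$ variables and has mean at least $M$, then $\Pr[Z\le M/2]\le e^{-M/8}$.*

**Fact 2.** *If $Z$ is a sum of $g$ independent variables in $[-1,1]$, each of mean at least $\rho>0$, then $\Pr[Z\le0]\le e^{-\rho^2g/2}$.*

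## 4 Output Strictly Local functions

Let $f$ be a possibly partial function from $\Sigma^*$ to $\Delta^*$ with nonempty domain. Call $w$ *live* if it is a prefix of a string in $\mathrm{dom}(f)$. For live $w$, put
$$f^p(w)=\mathtt{lcp}(f(w\Sigma^*)),\qquad \mathtt{tails}_f(w)=\{(z,v)\mid f(wz)=f^p(w)v\}.$$
Given $k\ge 1$, we abbreviate $\mathtt{Suff}^{k-1}(f^p(w))$ by $q(w)$.

**Definition 1** (Chandlee et al., 2015). The function $f$ is *$k$-OSL* if $q(w_1)=q(w_2)$ implies $\mathtt{tails}_f(w_1)=\mathtt{tails}_f(w_2)$ for all live $w_1,w_2$. It is *OSL* if it is $k$-OSL for some $k$.

**Theorem 1** (Chandlee et al., 2015, Theorem 3 and Lemma 5). *A $k$-OSL function $f$ is computed by the DSFST $\mathcal T_k(f)$ with the following transitions:*

- $(q_0,\rtimes,f^p(\lambda),q(\lambda))$;
- $(q(w),a,u,q(wa))$ *whenever $a\in\Sigma$, $wa$ is live and $f^p(wa)=f^p(w)u$;*
- $(q(w),\ltimes,u,q_f)$ *whenever $f(w)=f^p(w)u$.*

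*On reading $\rtimes w$ with $w$ live, it writes $f^p(w)$ and reaches $q(w)$. Each transition $(q,a,u,r)$ with $a\in\Sigma$ satisfies $r=\mathtt{Suff}^{k-1}(qu)$.*

**Remark 1.** A $k$-OSL function is $\kappa$-OSL for every $\kappa\ge k$. The symbols and outputs of the transitions available after reading $\rtimes w$ do not depend on $\kappa$. Hence, if $|\mathcal T_k(f)|\le n$, every state of $\mathcal T_\kappa(f)$ has at most $n$ outgoing transitions, and each writes fewer than $n$ letters.

## 5 Forks in OSL transducers

The end of a transition's output can always be located by looking one input symbol further. To make this precise, let $(r,b,v,r')$ be a transition of $\mathcal T_k(f)$ with $r\ne q_0$. Call it *silent* if $b\in\Sigma$ and $v=\lambda$. If it is not silent, define $\mathtt{first}(r,b)=v[1]$. This is $\#$ exactly when $b=\ltimes$ and $v=\lambda$.

To treat final transitions like the others, we set $\mathtt{first}(q_f,\ltimes)=\#$ and pad each input $x$ to $\hat x=\rtimes x\ltimes\ltimes$.

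**Definition 2** (fork). A *fork* at $r$ is a set $F$ of one or two symbols such that $\mathtt{first}(r,b)$ is defined for all $b\in F$, and no letter of $\Delta$ equals $\mathtt{first}(r,b)$ for all $b\in F$.

**Lemma 1.** *Every state $r\neq q_0$ has a fork.*

*Proof.* For $q_f$ take $\{\ltimes\}$. Otherwise $r=q(w)$ for a live $w$. By Theorem 1, silent transitions are self-loops. So every path from $r$ to $q_f$ begins with some silent loops followed by a non-silent transition out of $r$. If $r$ had no fork, all the non-silent transitions out of $r$ would have outputs beginning with one letter $o\in\Delta$. Then $f^p(w)o$ would be a common prefix of $f(w\Sigma^*)$, contrary to the definition of $f^p$. □

**Lemma 2.** *Let $x\in\mathrm{dom}(f)$. Suppose that on input $x$ the transducer takes $(q,\sigma,u,r)$ after writing $c$ letters, and that the next symbol of $\hat x$ is $b$. Then $f(x)[c+j]=u[j]$ for $1\le j\le|u|$. If $\mathtt{first}(r,b)$ is defined, it equals $f(x)[c+|u|+1]$.*

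*Proof.* The string $u$ occupies positions $c+1,\dots,c+|u|$ of $f(x)$. If $\mathtt{first}(r,b)$ is a letter, it is the next letter written. If it is $\#$, nothing more is written. □

## 6 Learning OSL functions

### 6.1 Learning criterion

A *sample* is a list $S=(x_1,y_1),\dots,(x_m,y_m)$, possibly with repetitions. Its size is $\|S\|=\sum_i(|x_i|+|y_i|+1)$. It is *noise-free* for $f$ if $y_i=f(x_i)$ for all $i$.

A noise-free sample is *characteristic* for $f$ if the learner returns a transducer for $f$ on every noise-free sample containing it. Identification in polynomial time and data (de la Higuera, 1997) asks for polynomial running time and for characteristic samples of size polynomial in the target. We keep this criterion and add one for random data.

**Definition 3** (source, margin). A *source* for $f$ is the distribution of a random pair $(X,Y)\in\mathrm{dom}(f)\times\Delta^*$. It has *margin* $\rho\in(0,1]$ if
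$$\Pr\big[Y[j]=f(x)[j]\mid X=x\big]\ \ge\ \Pr\big[Y[j]=o\mid X=x\big]+\rho$$
for every $x$ of positive probability, every $j\ge1$, and every $o\in\Delta\cup\{\#\}$ other than $f(x)[j]$.

Margin $1$ means that there is no noise. If each output is replaced by an arbitrary string with probability at most $\eta<1/2$, the source has margin $1-2\eta$. The same holds if each output letter is replaced with probability at most $\eta$, although long outputs may then almost never be correct. Errors within one example may be correlated in any way. Different examples are drawn independently.

For a string $w$ that is a prefix of $X$ with positive probability, and for $b\in\Sigma\cup\{\ltimes\}$, let
$$\mathtt{next}(b\mid w)=\Pr[\,wb\text{ is a prefix of }X\ltimes\mid w\text{ is a prefix of }X\,].$$

**Definition 4** (branching, smooth). Let $\gamma\in(0,1]$. A source is *$\gamma$-branching* for $\mathcal T_k(f)$ if a fork $F(r)$ can be fixed at each state $r\ne q_0$ so that $\mathtt{next}(b\mid w)\ge\gamma$ for all such $w$ and all $b\in F(q(w))$. It is *$\gamma$-smooth* if this inequality holds for every $b$ that labels a transition out of $q(w)$.

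Smoothness depends only on $\mathrm{dom}(f)$. By Lemma 1, a $\gamma$-smooth source is $\gamma$-branching for every $\mathcal T_\kappa(f)$ with $\kappa\ge k$. Neither condition requires the source to be finite-state.

### 6.2 Learning algorithm

The algorithm, called POOL, adds one transition per round to a hypothesis $H$. Suppose that $H$, when run on $\rtimes x_i\ltimes$, stops in state $q$ because it has no transition for the current symbol $\sigma$. We then say that example $i$ *waits* at $(q,\sigma)$. Let $c_i$ be the number of letters $H$ has written up to that point, and let $b_i$ be the symbol after this occurrence of $\sigma$ in $\hat x_i$.

The examples waiting at $(q,\sigma)$ form its *pool*, whatever path brought them there. A pool is divided into *groups* according to $b_i$. At offset $j$, a group *elects* the most frequent of the symbols $y_i[c_i+j]$ of its members, or $\#$ if there is a tie for most frequent.

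**Algorithm 1: POOL**

```
Data: a sample S and positive integers k, τ, θ
H ← the transducer with states q0, qf and no transitions
while some pool has at least τ members do
    choose such a pool (q,σ), with q created earliest and then σ least
    call a group of this pool large if it has at least θ members
    u ← λ
    while there is a large group, and all large groups
          elect the same letter o ∈ Δ at offset |u|+1 do
        u ← uo
    r ← qf              if σ = ⋉
        Suff^{k-1}(u)   if σ = ⋊
        Suff^{k-1}(qu)  otherwise
    add r to H if it is new, and add the transition (q,σ,u,r)
    advance each member of the pool until it waits again or reaches qf
return H
```

A single vote over the whole pool would not suffice. The examples that reveal the end of $u$ may be only a $\gamma$ fraction of the pool, far below the noise rate. Voting within groups separates their disagreement from noise.

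### 6.3 Theoretical results

We count an operation on a counter, a dictionary or a priority queue as one step. For fixed $\Sigma$, $\Delta$ and $k$, the dictionaries and queues have bounded size. In general they contribute a logarithmic factor.

**Lemma 3.** *On every sample $S$, POOL takes $O(k\|S\|)$ steps.*

*Proof.* Store with each example its input position and $c_i$, and with each transition its target and the length of its output. Advancing an example by one input symbol then takes $O(1)$ steps.

A round advances every member of the chosen pool. So the sizes of the chosen pools sum to at most $\sum_i(|x_i|+2)$, which also bounds the number of rounds. In each round, forming the groups and holding the last election take time linear in the size of the pool. Finding $r$ in a trie of states takes $O(k)$ steps.

In every other election, a letter is more frequent than $\#$ in each large group. More than half of the symbols inspected are therefore actual letters of the $y_i$, and we charge the election to them. The counters $c_i$ then move past these letters, so each is charged only once. □

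From now on $f$ is $k$-OSL, $\mathcal T=\mathcal T_k(f)$ has $t$ transitions, and $n\ge\max(|\mathcal T|,\mathtt{card}(\Delta))$. All sample inputs lie in $\mathrm{dom}(f)$.

The *ideal run* is the run of POOL in which the inner loop is replaced by setting $u$ to the output of the transition of $\mathcal T$ from $q$ on $\sigma$. By induction and Theorem 1, its hypothesis is always a sub-transducer of $\mathcal T$. The required transition exists because the waiting inputs lie in $\mathrm{dom}(f)$. The ideal run has at most $t$ rounds and depends only on the inputs $x_i$.

**Definition 5** (decisive, full). A round of the ideal run that adds $(q,\sigma,u,r)$ is *decisive* if both of the following hold.

(a) For some fork $F$ at $r$, the group of each $b\in F$ is large.

(b) Every large group, say that of $b$, elects $u[j]$ at each offset $j\le|u|$. It also elects $\mathtt{first}(r,b)$ at offset $|u|+1$ if that symbol is defined.

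The round is *full* if every symbol labeling a transition out of $r$ has a nonempty group.

**Lemma 4.** *POOL agrees with the ideal run for as long as the rounds of the latter are decisive.*

*Proof.* Suppose the two runs have the same hypothesis. Then they have the same pools, so both stop or both choose the same pool. Let the ideal run add $(q,\sigma,u,r)$ in a decisive round. By (a) there is a large group, and by (b) the inner loop appends the letters of $u$. At offset $|u|+1$ the groups of $F$ elect the symbols $\mathtt{first}(r,b)$. These are not all the same letter of $\Delta$, so the loop stops. Thus POOL adds the same transition. □

We first recover the original guarantee. For a state $q\notin\{q_0,q_f\}$, let $w_q$ be the $\lhd$-least live $w$ with $q(w)=q$. For a transition $e=(q,\sigma,u,r)$, let $\pi_e=\rtimes w_q\sigma$, with $\pi_e=\rtimes$ for the initial transition.

In this notation, a seed of OSLFIA (Chandlee et al., 2015, Definition 11) contains a padded input beginning with $\pi_eb$ for every transition $e$ and every symbol $b$ that can follow it. Call a noise-free sample a *small seed* if, for every $e$, it contains such an input for each $b$ in some fork at the target of $e$. Every seed of OSLFIA is a small seed.

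**Lemma 5.** *Every small seed is characteristic for POOL with $\tau=\theta=1$. Some small seed has at most $2t$ pairs and size $O(t|\mathcal T|)$.*

*Proof.* List the transitions as $e_1,\dots,e_t$ in the $\lhd$-order of the $\pi_e$, using the algorithm's order on symbols. The initial transition comes first, and the others are ordered by $w_q$ and then by $\sigma$.

Every prefix of a $w_q$ is itself the least string reaching its state. This has two consequences. First, the transitions traversed on $\pi_e$ before $e$ precede $e$ in the list. Second, the first listed transition entering a state $r\ne q_f$ has $\pi_e=\rtimes w_r$.

Take a noise-free sample containing a small seed, and suppose the ideal run has added $e_1,\dots,e_{h-1}$ in this order. By the first consequence, all examples beginning with $\pi_{e_h}$ are in the pool of $e_h$. By the second, the states have been created in the order of their $w_q$. So the next round adds $e_h$. The small seed supplies (a) for this round, and Lemma 2 supplies (b). By induction and Lemma 4, POOL returns $\mathcal T$.

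For the size bound, complete each of the at most $2t$ strings $\pi_eb$ by a shortest path to $q_f$. The resulting path consists of two simple paths and at most two more transitions. Its input and output therefore have length $O(|\mathcal T|)$. □

We turn to random samples. The members of a pool are selected by a process involving all the examples, so their independence needs an argument. For use in section 6.4, the next lemma allows any parameter $\kappa\ge k$, the ideal run then being taken with respect to $\mathcal T_\kappa(f)$.

**Lemma 6.** *Let $\kappa\ge k$ and $\tau\ge2\theta/\gamma$. Let the source have margin $\rho$ and be $\gamma$-branching for $\mathcal T_\kappa(f)$. For each $h$, the probability that the ideal run has an $h$-th round which is not decisive is at most $2n^3e^{-\rho^2\theta/4}$. For a $\gamma$-smooth source, the same bound holds with "decisive and full" in place of "decisive".*

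*Proof.* At the start of round $h$, let $z_i$ be the prefix of $\rtimes x_i\ltimes$ that ends with the symbol on which example $i$ waits. If the example has reached $q_f$, let $z_i$ be the whole string.

The first $h-1$ rounds and the choice of the $h$-th pool depend on no symbols beyond these prefixes. Any other inputs from $\mathrm{dom}(f)$ with the same prefixes therefore produce the same rounds, the same $z_i$ and the same choice. So conditioning on the values $z_1,\dots,z_m$ amounts to conditioning, separately for each $i$, on $\rtimes x_i\ltimes$ beginning with $z_i$. Under this conditioning the examples remain independent, and the pool and the transition $(q,\sigma,u,r)$ are fixed.

If $r=q_f$, the pool is a single group of at least $\tau\ge\theta$ members. Then (a) holds and the round is full.

Otherwise each member has $z_i=\rtimes w$ for some $w$ leading to $r$. For $b\in F(r)$, the events $b_i=b$ are independent, and each has probability at least $\gamma$. The group of $b$ thus has expected size at least $\gamma\tau\ge2\theta$. By Fact 1, condition (a) fails with probability at most $2e^{-\theta/4}$.

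If the source is smooth, each of the at most $n$ symbols leaving $r$ has an empty group with probability at most $(1-\gamma)^\tau\le e^{-2\theta}$. Fullness then fails with probability at most $ne^{-2\theta}$.

For (b), condition instead on all the inputs. This fixes the ideal run, its groups and the counters $c_i$, while the outputs $y_i$ remain independent. Take a large group and an offset $j$ mentioned in (b). By Lemma 2, the symbol $o$ that it should elect equals $f(x_i)[c_i+j]$ for every member $i$. For any other symbol $o'$, the variables
$$\mathbf 1\big[y_i[c_i+j]=o\big]-\mathbf 1\big[y_i[c_i+j]=o'\big]$$
are independent, lie in $[-1,1]$ and have mean at least $\rho$. By Fact 2, $o'$ is at least as frequent as $o$ with probability at most $e^{-\rho^2\theta/2}$. There are at most $n$ groups and $n$ offsets by Remark 1, and at most $n$ choices of $o'$.

Since $n\ge2$ and $\rho\le1$, the failure probabilities sum to at most
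$$2e^{-\theta/4}+ne^{-2\theta}+n^3e^{-\rho^2\theta/2}\le2n^3e^{-\rho^2\theta/4}.\qquad\square$$

**Lemma 7.** *Let $m\ge8t\tau/\varepsilon$ examples be drawn from any source. Except with probability $e^{1-\tau}$, the final hypothesis of the ideal run is undefined on a fresh input $X$ with probability less than $\varepsilon$.*

*Proof.* Say that an input *escapes* a set $E$ of transitions if its path in $\mathcal T$ uses a transition outside $E$. Suppose $X$ escapes $E$ with probability at least $\varepsilon$. By Fact 1, more than $4t\tau$ examples escape $E$, except with probability $e^{-t\tau}$. This holds for all such $E$ at once, except with probability $2^te^{-t\tau}\le e^{1-\tau}$.

Now let $E$ be the set of transitions added by the ideal run. The examples that escape $E$ are exactly those still waiting. They occupy at most $t$ pools, each with fewer than $\tau$ members. So $X$ escapes $E$ with probability less than $\varepsilon$. □

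Let $p$ be the minimum, over the transitions of $\mathcal T$, of the probability that the path of $X$ uses that transition.

**Theorem 2.** *POOL takes $O(k\|S\|)$ steps and has the following properties for every $k$-OSL function $f$.*

1. *With $\tau=\theta=1$, it has a characteristic sample for $f$ of at most $2t$ pairs and size $O(t|\mathcal T|)$. Every seed of OSLFIA is also characteristic.*

2. *Let the source have margin $\rho$ and be $\gamma$-branching for $\mathcal T$. For $\varepsilon,\beta\in(0,1]$, set*
$$\theta=\left\lceil\frac4{\rho^2}\ln\frac{4n^4}\beta\right\rceil,\qquad\tau=\left\lceil\frac{2\theta}\gamma\right\rceil,$$
*and draw $m\ge8t\tau/\varepsilon$ examples. With probability at least $1-\beta$, the result $H$ is a sub-transducer of $\mathcal T$, so that it never produces a wrong output, and $\Pr[H(X)=f(X)]>1-\varepsilon$. If $\varepsilon\le p$, then $H=\mathcal T$ in this event.*

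*Proof.* The running time and part 1 are Lemmas 3 and 5.

For part 2, Lemma 6 shows that all of the at most $t\le n$ ideal rounds are decisive, except with probability $2n^4e^{-\rho^2\theta/4}\le\beta/2$. In that case $H$ is the result of the ideal run, by Lemma 4. Since $\tau\ge\theta+1$, the conclusion of Lemma 7 fails with probability at most $e^{-\theta}\le\beta/2$. Finally, a sub-transducer that lacks a transition is undefined on $X$ with probability at least $p$. □

Part 1 implies Theorem 4 of Chandlee et al. (2015), with neither the alphabets nor $k$ held fixed.

The proof uses only two facts about the names of states: the target of a transition is computed from its origin and its output, and a silent transition is a loop. Theorem 2 therefore also holds for the output tier-based functions of Burness and McMullin (2019) when the tier is given. One simply erases the non-tier letters before taking suffixes.

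Even without noise, part 2 improves exponentially on OSLFIA.

**Proposition 1.** *For each $d\ge3$ there are a total 2-OSL function of size $O(d)$ and a noise-free source with the following property. POOL identifies the function with probability at least $1/2$ from $O(d^2\log d)$ examples, while OSLFIA needs at least $2^{(d-1)/2}$.*

*Proof.* Let $\Sigma=\{a,b\}$, and let $f$ replace the $i$-th input letter $\sigma$ by the output letter $(\min(i,d),\sigma)$. At each step, let the source stop with probability $1/d$ and otherwise append a uniformly random letter.

Every state other than $q_0,q_f$ has the fork $\{a,b\}$, so the source is $1/3$-branching. Each state is reached with probability at least $(1-1/d)^d/2\ge1/8$, so $p\ge1/(8d)$. Theorem 2 gives the upper bound.

OSLFIA stores one string $s$ leading to each state of its hypothesis. It gives that state a transition on $\sigma$ only if some input begins with $s\sigma$. Suppose the hypothesis computes $f$, and consider the state reached by $a^d$. Its string $s$ has the same tails as $a^d$, so $|s|\ge d-1$. Both $sa$ and $sb$ begin sample inputs, so two examples share a prefix of length $d-1$. This has probability at most $\binom m2 2^{1-d}\le m^22^{-d}$. □

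### 6.4 Learning without $k$

Under the original criterion, no learner handles all OSL functions. The argument is that of Gold (1967). The identity on $a^*$ is 1-OSL, and its restriction $f_j$ to strings of length at most $j$ is $(j+1)$-OSL. A characteristic sample for the identity lies in some $f_j$. The list of all pairs of $f_j$ would then contain characteristic samples for two different functions.

Smooth sources remove this obstacle, even with noise. A value of $k$ that is too small may overgeneralize, whereas a value that is too large merely leaves examples waiting. We therefore take the *largest* value that leaves none waiting.

**Algorithm 2**

```
Data: a sample S of m examples
θ ← ⌈m^{1/3}⌉;  τ ← ⌈m^{2/3}⌉
for κ = m down to 1 do
    run POOL on S with κ, τ, θ for at most m rounds
    if no example is waiting then return its hypothesis
return the transducer with no transitions
```

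**Theorem 3.** *Algorithm 2 runs in polynomial time. Let $f$ be $k$-OSL, let the source be $\gamma$-smooth with margin $\rho$, and let*
$$m\ge\max\{k,\ (4/\gamma)^3,\ (16t/p)^3\}.$$
*Then the result computes exactly $f$, except with probability $3m^2n^3\exp(-\rho^2m^{1/3}/4)$.*

*Proof.* The running time follows from Lemma 3. Since $\theta\le2m^{1/3}$ and $m^{2/3}\le\tau\le2m^{2/3}$, the bound on $m$ gives $\tau\ge2\theta/\gamma$ and $m\ge8t\tau/p\ge t$.

Apply Lemma 6 to every $\kappa$ with $k\le\kappa\le m$ and every $h\le m$. Apply Lemma 7 to $\mathcal T$ with $\varepsilon=p$. The total failure probability is at most $2m^2n^3e^{-\rho^2\theta/4}+e^{-\theta}$, which is within the stated bound. Assume that nothing fails. By Lemma 4, every run with $k\le\kappa\le m$ then follows its ideal run, and all its rounds are full.

The run with $\kappa=k$ builds $\mathcal T$ in $t\le m$ rounds and leaves no example waiting. So the algorithm returns a hypothesis $H$ for some $\kappa\ge k$, and $H$ is a sub-transducer of $\mathcal T_\kappa(f)$.

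Because no example waits, $H$ contains the initial transition. Suppose $H$ contains a transition into $r$, and let $b$ label a transition of $\mathcal T_\kappa(f)$ out of $r$. By fullness, some example reads $b$ in state $r$. That example is no longer waiting, so this transition is in $H$ too. Every transition of $\mathcal T_\kappa(f)$ is reachable from $q_0$, and hence $H=\mathcal T_\kappa(f)$. □

A number of examples polynomial in $k$, $n$, $1/\gamma$, $1/\rho$, $1/p$ and $\log(1/\beta)$ thus suffices for failure probability $\beta$. The learner is given none of these quantities. Moreover, $p>0$ for every smooth source, and the failure bounds are summable in $m$. By the Borel–Cantelli lemma, on an infinite stream of examples all but finitely many hypotheses compute $f$, with probability one.

## 7 Lower bounds

### 7.1 Seeds with arbitrary access strings

The most direct way to dispense with minimal strings would be to keep the definition of an OSLFIA seed but let $w_q$ be any string leading to $q$. Call the result a *relaxed seed*.

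**Proposition 2.** *There is no learner for which every relaxed seed of every 2-OSL function is characteristic.*

*Proof.* Let $\Sigma=\{a,b,c\}$ and $\Delta=\{1,2,3\}$. The table gives the outputs of two transducers, computing $f$ and $g$. Both write $\lambda$ on $\rtimes$, and their state is the last letter written.

| state | $a$ | $b$ | $c$ | $\ltimes$ |
|---|---|---|---|---|
| $\lambda$, both | 1 | 2 | 3 | $\lambda$ |
| 1, for $f$ | 21 | 3 | none | $\lambda$ |
| 1, for $g$ | 2 | 31 | none | $\lambda$ |
| 2, both | 121 | 13 | 2 | 1 |
| 3, both | 12 | 131 | 3 | 1 |

The outputs in each row have empty common prefix. So the functions are 2-OSL, and these transducers are $\mathcal T_2(f)$ and $\mathcal T_2(g)$. The functions differ, since only $f$ is defined on $abc$.

Run the two machines together. They keep the same state and output until they read a letter in state 1.

- If that letter is $a$, they move to states 1 and 2 respectively, and $f$ has written an extra 1. Only $g$ can now read $c$.
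- If it is $b$, they move to states 3 and 1, and $g$ has written an extra 1. Only $f$ can now read $c$.

In both cases the table shows that a following $a$, $b$ or $\ltimes$ restores equal states and outputs. So $f$ and $g$ agree on every input, unless the machines read $ac$ or $bc$ starting from a point where both are in state 1.

Use the access strings $\lambda,aa,b,c$ for $f$ and $\lambda,ab,b,c$ for $g$. Consider the inputs $wz$ with $w\in\{\lambda,aa,ab,b,c\}$ and $|z|\le2$. On $wz$, the machines can both be in state 1 with two letters still to come only after the first letter of $w=aa$ or $w=ab$.

Hence an input built from an access string for $f$ never has $bc$ at such a point. If it lies in $\mathrm{dom}(f)$, it has no $ac$ there either, so $g$ agrees with $f$ on it. The symmetric statement holds for $g$.

These two sets of inputs yield a relaxed seed for $f$ and one for $g$. Their union is noise-free for both functions, and no learner can return both on it. □

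### 7.2 The number of examples

Simon (1996) proved the following. Learning a concept class of VC dimension $d\ge2$ under arbitrary distributions requires $\Omega(d/(\varepsilon\rho^2))$ examples when labels are flipped independently with probability $(1-\rho)/2$. We use this for $\rho\le1/2$ and sufficiently small error $\varepsilon$ and failure probability.

**Proposition 3.** *In this range, every learner needs $\Omega(t/(\varepsilon\rho^2))$ examples to reach error $\varepsilon$ on 2-OSL functions with at most $t$ transitions, even for $1/2$-branching sources.*

*Proof.* For $C\subseteq\Sigma$, let $f(\lambda)=\lambda$, let $f(a)\in\{0,1\}$ indicate whether $a\in C$, and leave $f$ undefined elsewhere. This function is 2-OSL with at most $\mathtt{card}(\Sigma)+4$ transitions, and $\{\ltimes\}$ is a fork at each state other than $q_0$.

Mix noisy labeled examples of $C$ in equal proportion with the pair $(\lambda,\lambda)$. The resulting source is $1/2$-branching with margin $\rho$. Error $\varepsilon$ for $f$ gives error $2\varepsilon$ for $C$, and the subsets of $\Sigma$ have VC dimension $\mathtt{card}(\Sigma)$. □

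### 7.3 Computational limits

Kearns and Valiant (1994) proved that the following holds unless RSA can be inverted in probabilistic polynomial time.

> $(*)$ For some polynomial $s$, no polynomial-time algorithm learns deterministic acceptors with $s(\ell)$ states under every distribution on $\{0,1\}^\ell$, to error $1/4$ with probability $3/4$, using any hypotheses that can be evaluated in polynomial time.

Here we consider total functions and noise-free $\gamma$-smooth sources. The learner is given $\gamma$ and a bound $n$ on the size of the target. It is *efficient* if it, and its hypothesis, run in time polynomial in their input, $n$ and $1/\gamma$. It *succeeds* if it reaches error $1/8$ with probability $7/8$.

**Theorem 4.** *Assume $(*)$.*

1. *For no constants $C\ge0$ and $0\le\alpha<1$ does an efficient learner succeed on all total 2-OSL functions from $n^C\gamma^{-\alpha}$ examples.*
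2. *No efficient learner succeeds on all total subsequential functions from a number of examples polynomial in $n$ and $1/\gamma$.*

*Proof.* Let $\gamma\le1/3$. To *perturb* a binary string $z$, copy $z\ltimes$ symbol by symbol. Before each symbol, with probability $3\gamma$, stop copying and draw all further symbols uniformly from $\{0,1,\ltimes\}$ until $\ltimes$ appears. Whatever the distribution of $z$, the result is $\gamma$-smooth. It differs from $z$ with probability at most $3\gamma(|z|+1)$.

(1) Take an acceptor with $s(\ell)$ states. Add a counter and two sinks to obtain an automaton with states $1,\dots,N$, where $N=\ell s(\ell)+2$. Number the states so that strings of length $\ell$ end in state 1 if accepted and in state 2 otherwise. Write $A(x)$ for the state reached on $x$.

Let $f(x)$ be the prefix of length $N|x|+A(x)$ of the periodic word $(1\,2\cdots N)^\infty$. Appending an input letter adds between $1$ and $2N-1$ output letters, so $f^p=f$. The letters added depend only on $A(x)$ and the input letter, and the last letter of $f(x)$ is $A(x)$. Thus $f$ is total and 2-OSL, of size at most $n=O(N^2)$. For $|x|=\ell$, the label of $x$ and the string $f(x)$ determine each other.

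Choose $\gamma$ with $3(\ell+1)n^C\gamma^{1-\alpha}\le1/8$ and with $1/\gamma$ polynomial in $\ell$. With probability at least $7/8$, perturbation changes none of $n^C\gamma^{-\alpha}$ examples. So the learner, run on unperturbed examples, has error at most $1/8$ on the perturbed distribution with probability at least $3/4$. Its error on the original distribution is then at most $1/4$, contradicting $(*)$.

(2) For $x\in\{0,1\}^\ell$, let $\mathtt{code}(x)$ repeat each bit $\ell$ times. Let $g(z)=1$ if $z$ is the code of an accepted string, and $g(z)=0$ otherwise. This total function has a DSFST of size polynomial in $\ell$. Put $\gamma=1/(6\ell^2+6)$.

Given a labeled $x$, perturb $\mathtt{code}(x)$ to $z$. Give $z$ the label of $x$ if $z=\mathtt{code}(x)$, and the label 0 otherwise. This differs from $g(z)$ only if $z$ is the code of another string. That requires an entire block of $\ell$ bits to be complemented, which has probability at most $\ell3^{-\ell}$. The event $|z|>\ell^2+\ell$ also has exponentially small probability.

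For large $\ell$, we can therefore simulate polynomially many examples of $g$ in polynomial time, with probability at least $7/8$. Each code is left unchanged with probability at least $1/2$. So error $1/8$ for $g$ gives error at most $1/4$ for the acceptor, again contradicting $(*)$. □

By part 1, an efficient learner cannot lower the exponent of $1/\gamma$ in Theorem 2. By part 2, the advantage of the OSL functions over the subsequential functions is superpolynomial in this setting. Under the original criterion, the total functions in both classes are learnable in polynomial time and data.

## 8 Phonology

Consider the 2-OSL transducer for Johore Malay nasal spreading in Chandlee et al. (2015), with inputs C, N, V and outputs C, N, V, Ṽ. Every state other than $q_0,q_f$ writes C on reading C and N on reading N, so $\{\mathrm C,\mathrm N\}$ is a fork there. A source is therefore $\gamma$-branching if, after any prefix, an obstruent and a nasal each follow with probability at least $\gamma$. Such a source need never produce a short word, in which case no sample contains a seed of OSLFIA.

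Suppose also that each surface segment is misheard with probability $\eta$, as one of the other three chosen uniformly. The margin is $1-4\eta/3$, so Theorem 2 applies for every $\eta<3/4$. Regressive spreading is handled by reversing the strings.

The noise model has limits. Underlying forms must be observed correctly. Insertions and deletions are tolerated only while the margin condition holds, for example when each token is affected with probability below some constant less than $1/2$. A lexical exception that is always pronounced irregularly violates the condition.

## 9 Future work

Theorem 3 is polynomial but makes no attempt at optimal exponents. It is open whether the bound of Theorem 2 can be attained with no parameters given. It would also be useful to handle a constant rate of insertions and deletions per segment. Finally, for functions that are local in both the input and the output, silent transitions need not be loops, so Lemma 1 would need a replacement.

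## 10 Conclusion

In an OSL transducer, one further input symbol suffices to reveal where the output of a transition ends. Pooling examples by state and grouping them by that symbol gives a learner that retains the guarantee of OSLFIA. On branching sources it needs neither minimal strings nor error-free outputs, and on smooth sources a variant needs no value of $k$. Under a standard cryptographic assumption, these results do not extend to the subsequential functions.
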